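\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Quadratic Cost of Robust Representations of Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reachability embedding gives each node of a Directed Acyclic Graph (DAG) a query vector and a document vector, so that the sign of an inner product decides reachability. Gokhale et al.\ [2026] showed that dimension $O(t\log n)$ suffices for graphs with $n$ nodes and treewidth $t$. Their definition asks for no margin between relevant and irrelevant scores, although a margin is what protects an embedding from noise and rounding.

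We show that a linear dependence on $t$ is incompatible with a good margin, and that there is a threshold at dimension about $t^2$. Let $t$ lie between a large power of $\log n$ and a small power of $n$. In every dimension from $t^{1+\eps}$ to $t^{2-\eps}$, the best worst-case margin is $n^{-\Theta(1)}$, whereas dimension $O(t^2\log^3 n)$ allows margin $\Omega(1/(t\log n))$. We also prove that any margin inverse-polynomial in $t\log n$ requires dimension $(t\log n)^{2-\eps}$, nearly the square of the bound of Gokhale et al. The same holds for binary or 8-bit integer coordinates. Finally, for polylogarithmic $t$, the best margin in unrestricted dimension is $\Theta(1/(t\log n))$. All lower bounds hold for explicit DAGs of pathwidth at most $t$.
\end{abstract}

\section{Introduction}

In hierarchical retrieval, documents are the nodes of a DAG, and a document $v$ is relevant to a query $u$ when $v$ is reachable from $u$. A dual encoder solves this task if it produces vectors $a_u,b_v\in\R^d$ such that $\ip{a_u}{b_v}>0$ exactly for the relevant pairs. Two quantities describe such an embedding. Its dimension determines the cost of storage and search. Its \emph{margin}, the gap between relevant and irrelevant scores when all vectors have norm at most one, determines how much error it tolerates.

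You et al.~\cite{you} constructed embeddings with a gap between the scores, in a dimension that grows linearly with the number of documents relevant to a query. Gokhale, Indyk, Liu, Silwal, Wang and Xu~\cite{gokhale} replaced this number by structural parameters. Their main theorem gives dimension $O(t\log n)$ for graphs with $n$ nodes and treewidth $t$, and they prove a lower bound of $\Omega(t/\log(n/t))$.

However, their construction does not control the margin. It reuses the same coordinates on the two sides of each separator, and overrides the resulting false positives with weights that grow at every level of the recursion. One might expect a more careful construction to avoid this growth. Reachability in these graphs is described by only $O(t\log n)$ bits per node. Moreover, in top-$k$ retrieval, the best possible margin costs only a logarithmic factor in dimension~\cite{bangachev}. Can the embedding of~\cite{gokhale} be given a good margin at a similar cost?

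\begin{table}[!h]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
\textbf{Quantity} & \textbf{Achievable} & \textbf{Cannot be beaten} \\ \hline
\begin{tabular}{@{}c@{}}Margin in dimension\\ $t^{1+\eps}\le d\le t^{2-\eps}$\end{tabular} &
\begin{tabular}{@{}c@{}}$n^{-O(1/\eps)}$\\ Theorem~\ref{ub:low}\end{tabular} &
\begin{tabular}{@{}c@{}}$n^{-c(\eps)}$\\ Theorem~\ref{lb:threshold}\end{tabular} \\ \hline
\begin{tabular}{@{}c@{}}Margin in any dimension,\\ $t\le(\log n)^{O(1)}$\end{tabular} &
\begin{tabular}{@{}c@{}}$\Omega(1/(t\log n))$\\ Theorem~\ref{ub:high}\end{tabular} &
\begin{tabular}{@{}c@{}}$O(1/(t\log n))$\\ Theorem~\ref{lb:margin}\end{tabular} \\ \hline
\begin{tabular}{@{}c@{}}Dimension for margin\\ $1/\mathrm{poly}(t\log n)$\end{tabular} &
\begin{tabular}{@{}c@{}}$O(t^2\log^3 n)$\\ Theorem~\ref{ub:high}\end{tabular} &
\begin{tabular}{@{}c@{}}$(t\log n)^{2-\eps}$\\ Theorem~\ref{lb:square}\end{tabular}
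\end{tabular}}
\caption{Worst-case bounds for DAGs with $n$ nodes and treewidth $t$. The theorems state the ranges of $t$.\label{table}}
\end{table}

\paragraph{Our results}
The answer is no: the cost is quadratic. Table~\ref{table} summarizes our bounds.
\begin{itemize}
\item \emph{A threshold at $t^2$.} For $(\log n)^{10/\eps}\le t\le n^{c(\eps)}$, some DAG of treewidth at most $t$ has margin at most $n^{-c(\eps)}$ in every embedding of dimension at most $t^{2-\eps}$. This covers dimension $O(t\log n)$, so a loss exponential in the depth of the recursion of~\cite{gokhale} is unavoidable. Raising the dimension from $t^{1.01}$ to $t^{1.99}$ changes only the constant in the exponent, while dimension $t^{2.01}$ allows margin $\Omega(1/(t\log n))$.

\item \emph{The whole bound is squared.} An inverse-polynomial margin requires dimension $(t\log n)^{2-\eps}$. Consequently, so do integer coordinates of magnitude $\mathrm{poly}(t\log n)$. Coordinates $\pm1$ suffice in dimension $O(t^2\log^3n)$.

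\item \emph{The optimal margin.} For polylogarithmic $t$, the quantity $t\log n$ is, up to a constant factor, the inverse of the best margin in unrestricted dimension.
\end{itemize}

The lower bounds, and in particular their dependence on $t$, are our contribution. The upper bounds adapt known constructions and show how close the lower bounds are to the truth. The exponent of $t$ is tight. For polylogarithmic $t$, a factor of about $\log n$ remains open in the last row of Table~\ref{table}.

The closest earlier lower bounds for retrieval with a margin are packing arguments~\cite{weller,bangachev}. They use the fact that a vector in dimension $d$, read at accuracy $\gamma$, carries about $d\log(1/\gamma)$ bits. Since our graphs need only $O(t\log n)$ bits per node, a different argument is required. We show that in low dimension, the trace norm of the score matrix must grow from each level of the hierarchy to the level above it. Appendix~\ref{app:related} discusses further related work.

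\section{Preliminaries}

We write $u\rightsquigarrow v$ if there is a directed path, possibly of length zero, from $u$ to $v$. Treewidth and pathwidth refer to the underlying undirected graph, and the former is at most the latter. Logarithms are to base $2$.

\begin{definition}[Margin]
A reachability embedding of $G=(V,E)$ with dimension $d$ and margin $\gamma>0$ consists of vectors $a_u,b_u\in\R^d$ of Euclidean norm at most $1$, for $u\in V$, such that
\[
\ip{a_u}{b_v}\ge\gamma\ \text{ if } u\rightsquigarrow v,
\qquad
\ip{a_u}{b_v}\le0\ \text{ otherwise.}
\]
\end{definition}

Every embedding in the sense of~\cite{gokhale} has some positive margin after scaling. Replacing the threshold $0$ by a query-dependent threshold $r_u\in[-1,1]$ makes little difference: the vectors $(a_u,-r_u)/\sqrt2$ and $(b_v,1)/\sqrt2$ then have margin $\gamma/2$ in dimension $d+1$.

The trace norm $\|M\|_*$ is the sum of the singular values of $M$, and $\|M\|_F$ is the Frobenius norm. We use two standard facts~\cite{bhatia}. First,
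\begin{equation}\label{eq:norms}
\|M\|_F\le\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F .
\end{equation}
Second, the trace norm of a square block matrix is at least the sum of the trace norms of its diagonal blocks. In particular, it is at least the trace.

\begin{definition}[Kernels]
Let $S$ be a finite set, and let $\lambda$ be a distribution of full support on a finite set $\Omega$. A kernel is a real function $K(x,\omega;y,\omega')$ on $(S\times\Omega)^2$. For distributions $\mu,\nu$ on $S$, let $K[\mu,\nu]$ be the matrix with entries
\[
\sqrt{\mu(x)\lambda(\omega)\,\nu(y)\lambda(\omega')}\;K(x,\omega;y,\omega'),
\]
and let $K[\mu]=K[\mu,\mu]$. A subset of $S$ stands for its uniform distribution. We write $K_{xy}$ for the function $K(x,\cdot\,;y,\cdot)$, whose $L_1$ and $L_2$ norms are taken under $\lambda\times\lambda$.
\end{definition}

The trace norm has the variational description
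\begin{equation}\label{eq:fact}
\|K[S]\|_*=\min\ \tfrac12\,\E_{x\in S,\,\omega\sim\lambda}\left(\|\alpha(x,\omega)\|^2+\|\beta(x,\omega)\|^2\right),
\end{equation}
where the minimum is over factorizations $K(x,\omega;y,\omega')=\ip{\alpha(x,\omega)}{\beta(y,\omega')}$. The singular value decomposition gives a minimizer with $\E\alpha_i^2=\E\beta_i^2=s_i$, where the $s_i$ are the nonzero singular values of $K[S]$. We call it the \emph{balanced} factorization.

Lastly, we record a consequence of Hilbert's inequality. This is the argument used in~\cite{sy} for the greater-than matrix.

\begin{lemma}\label{hilbert}
Let $J=2^k$ with $k\ge1$, and let $f_i,g_i$, for $i\in[J]$, be vectors with $\frac1J\sum_i(\|f_i\|^2+\|g_i\|^2)\le2E$. Then there are $i<j$ with
$\frac12\left(\ip{f_i}{g_j}-\ip{f_j}{g_i}\right)\le\pi E/k$.
\end{lemma}
\begin{proof}
The matrix with entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$~\cite{hlp}. Hence
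$\sum_{i<j}(\ip{f_i}{g_j}-\ip{f_j}{g_i})/(j-i)\le\pi JE$. On the other hand, $\sum_{i<j}2/(j-i)=2J\sum_{r=2}^J1/r\ge Jk$.
\end{proof}

\section{Reachability Embeddings with a Margin}

This section gives the two upper bounds. Throughout, $G$ is a directed graph with $n\ge2$ vertices and treewidth at most $t$, where $t\ge1$.

Deleting at most $t+1$ vertices splits $G$ into two mutually nonadjacent parts of size at most $2n/3$~\cite[Lemma 5.3]{gokhale}. Recursing gives a binary tree with $L=O(\log n)$ levels. Its nodes partition $V$ into sets of size at most $t+1$, and the ends of any edge lie in one node or in a node and its ancestor. The \emph{hubs} of $u$ are the vertices in the nodes on the path from the root to the node of $u$. Considering a vertex of a $u$--$v$ path that is closest to the root, we obtain
\begin{equation}\label{eq:hub}
u\rightsquigarrow v\iff u\rightsquigarrow s\rightsquigarrow v\ \text{ for some common hub $s$ of $u$ and $v$.}
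\end{equation}

The first bound combines these hub labels~\cite{chkz} with random hyperplanes~\cite{charikar}.

\begin{theorem}\label{ub:high}
$G$ has a reachability embedding with dimension $d=O(t^2\log^3n)$ and margin $\Omega(1/(t\log n))$, in which every coordinate is $\pm1/\sqrt d$.
\end{theorem}
\begin{proof}
Let $F=L(t+1)$. Let $p_u\in\{0,1\}^V$ indicate the hubs of $u$ that $u$ reaches, and let $q_v$ indicate the hubs of $v$ that reach $v$. By~\eqref{eq:hub}, the inner product of $(2p_u,-1)$ and $(q_v,1)$ is at least $1$ if $u\rightsquigarrow v$, and is $-1$ otherwise. Their cosine $c_{uv}$ therefore has the correct sign, and $|c_{uv}|\ge1/(2F+2)$.

Replace each vector by the signs of its inner products with $d$ independent standard Gaussian vectors, divided by $\sqrt d$. The new score of $(u,v)$ is an average of $d$ independent signs with mean $\frac2\pi\arcsin c_{uv}$. For a suitable $d=O(F^2\log n)$, Hoeffding's inequality shows that with positive probability all $n^2$ scores are within $1/(\pi(2F+2))$ of their means.
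\end{proof}

The second bound uses the connection and separation coordinates of~\cite{gokhale}, but treats many levels of the recursion at once.

\begin{theorem}\label{ub:low}
Fix $\eps\in(0,1)$. If $n$ is large enough and $(\log n)^{10/\eps}\le t\le n$, then $G$ has a reachability embedding with dimension at most $t^{1+\eps}$ and margin $n^{-O(1/\eps)}$.
\end{theorem}
\begin{proof}
Let $r=\lceil\frac\eps2\log t\rceil$. Cut the tree into $g=\lceil L/r\rceil$ bands of at most $r$ consecutive levels, numbered $0,\dots,g-1$ from the root. Each band is a disjoint union of subtrees, which we call pieces. In each piece, give the vertices distinct numbers in $[2^r(t+1)]$, and give the child pieces distinct numbers in $[2^r]$.

\paragraph{Coordinate construction.}
Let $\mathrm{conn}_j(u,v)$ count the numbers $i$ such that $u$ reaches a hub of $u$ numbered $i$ in band $j$, and $v$ is reached from a hub of $v$ numbered $i$ in band $j$. Let $\mathrm{sep}_j(u,v)$ be $1$ if the root paths of $u$ and $v$ both enter band $j+1$, in pieces with different numbers, and $0$ otherwise. These are inner products of $0/1$ vectors of dimensions $2^r(t+1)$ and $2^r$. Put $M=2r(t+1)\ge4$, so that $\mathrm{conn}_j\le M/2$. The score of $(u,v)$ is
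\[
\sum_{j}M^{-2j}\left(\mathrm{conn}_j(u,v)-\mathrm{sep}_j(u,v)/M\right).
\]

\paragraph{Correctness.}
Let $j^*$ be the last band in which the two root paths use the same piece. Then $\mathrm{sep}_j=0$ for $j<j^*$. If $u\rightsquigarrow v$, then $\mathrm{conn}_j\ge1$ for some $j\le j^*$, and the score is at least $M^{-2j^*}(1-2/M)\ge M^{-2j^*}/2$. Otherwise $\mathrm{conn}_j=0$ for all $j\le j^*$. If one of the root paths ends in band $j^*$, the score is then $0$. If neither does, then $\mathrm{sep}_{j^*}=1$, and the score is at most $M^{-2j^*}(-1/M+\frac M2\cdot2M^{-2})=0$.

\paragraph{Dimension and margin.}
The dimension is $d=g2^r(t+2)=O(t^{1+\eps/2}\log n)\le t^{1+\eps}$. All coordinates lie in $[-1,1]$, and $M\le t^2$. After scaling, the margin is at least $M^{-2L/r}/(2d)\ge2^{-8L/\eps}/(2d)$.
\end{proof}

\section{A Hard Family of Hierarchies}\label{sec:hard}

All our lower bounds use one family of DAGs, with positive integer parameters $m,w,N,H$. We define the family, and then prove a lemma that removes one level of the hierarchy.

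\subsection{The Construction}

A \emph{pattern} is a matrix in $\cP=\{0,\pm1\}^{w\times m}$. For a pattern $P$ and $I=(i_1,\dots,i_w)\in[m]^w$, let $P[I]=P_{1i_1}\cdots P_{wi_w}$. Thus a pattern with $mw$ entries specifies $m^w$ values. This compression keeps the graph small.

\begin{definition}\label{def:match}
Let $x,y\in[N]^h$ and $A,B\in\cP^h$. We say that $(x,A)$ \emph{matches} $(y,B)$ if $x=y$, or if the first index $j$ with $x_j\ne y_j$ satisfies
\[
A_j[I]\,B_j[I]=\sgn(y_j-x_j)\quad\text{for some }I\in[m]^w .
\]
\end{definition}

\begin{lemma}\label{graph}
There is a DAG $G(m,w,N,H)$ with at most $11(3^{mw}N)^H$ vertices and pathwidth at most $9Hm^w$ with the following property. It has vertices $u_{x,A}$ and $v_{x,A}$ for all $x\in[N]^H$ and $A\in\cP^H$, and $u_{x,A}\rightsquigarrow v_{y,B}$ if and only if $(x,A)$ matches $(y,B)$.
\end{lemma}
\begin{proof}
The vertices $u_{x,A}$ will be sources and the vertices $v_{x,A}$ sinks. For each $x$, add a vertex $z_x$ with edges $u_{x,A}\to z_x\to v_{x,A}$ for all $A$.

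\paragraph{Tracks.}
There is one track for each tuple $(j,I,\sigma,e)\in[H]\times[m]^w\times\{\pm1\}^2$. For each prefix $x_{<j}\in[N]^{j-1}$, the track contains a path on new vertices $(x_{<j},r)$, where $r=\frac12,\frac32,\dots,N+\frac12$. The path is directed towards larger $r$ if $\sigma=1$, and towards smaller $r$ if $\sigma=-1$. We attach the track by the edges
\[
u_{x,A}\to(x_{<j},\,x_j+\sigma/2)\ \text{ if }A_j[I]=e,
\qquad
(y_{<j},\,y_j-\sigma/2)\to v_{y,B}\ \text{ if }B_j[I]=\sigma e .
\]
This track connects $u_{x,A}$ to $v_{y,B}$ exactly when both edges exist, $x_{<j}=y_{<j}$, and $\sigma(y_j-x_j)\ge1$. Every path from $u_{x,A}$ to $v_{y,B}$ uses a single track or the vertex $z_x$. Hence reachability agrees with Definition~\ref{def:match}. The graph is clearly acyclic.

\paragraph{Pathwidth and size.}
For $x\in[N]^H$, let $W_x$ consist of $z_x$ and the two vertices $(x_{<j},x_j\pm\frac12)$ of each of the $4Hm^w$ tracks. Go through all $x$ in lexicographic order, and list the bags $W_x\cup\{u_{x,A}\}$ and $W_x\cup\{v_{x,A}\}$ for all $A$. Every edge lies in a bag, and the bags containing any vertex are consecutive. The width is $|W_x|=8Hm^w+1\le9Hm^w$. The number of vertices is at most $N^H(2\cdot3^{Hmw}+9Hm^w)\le11(3^{mw}N)^H$.
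\end{proof}

\subsection{Removing One Level}

Fix a dimension $d$ and a margin $\gamma$. Our inductions run over the following objects.

\begin{definition}[System]
A system of depth $h\ge0$ consists of a nonempty set $S\subseteq[N]^h$ and vectors $a(x,A),b(x,A)$ in the unit ball of $\R^d$, for $x\in S$ and $A\in\cP^h$. We require $\ip{a(x,A)}{b(y,B)}$ to be at least $\gamma$ if $(x,A)$ matches $(y,B)$, and at most $0$ otherwise.
\end{definition}

An embedding of $G(m,w,N,H)$ gives a system of depth $H$ with $S=[N]^H$.

Let $\lambda$ be the distribution on $\Omega=\cP^h$ in which the entries are independent, and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Fix $\rho\in(0,1]$. A \emph{thinning} of $\omega\in\cP^h$ keeps each entry independently with probability $\rho$, and replaces it by $0$ otherwise. Thinning is needed only in Section~\ref{sec:square}; the other lower bounds take $\rho=1$. The \emph{kernel} of a family of vectors $a,b$ is
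\[
K(x,\omega;y,\omega')=\E\,\ip{a(x,A)}{b(y,B)},
\]
where $A$ and $B$ are independent thinnings of $\omega$ and $\omega'$. It is again an inner product of vectors in the unit ball of $\R^d$. The \emph{weight} of a system is $\tau=\|K[S]\|_*$. The diagonal values of $K$ are at least $\gamma$, so the trace bound and~\eqref{eq:fact} give
\begin{equation}\label{eq:weight}
\gamma\le\tau\le1 .
\end{equation}

The next lemma averages out the first pattern. This preserves the hierarchy inside each top-level cluster, that is, for each value of $x_1$. At the same time, the scores between different clusters become bounded, \emph{entry by entry}, by a kernel whose trace norm is roughly $m^w$ times smaller than $\tau$. The random partition in the proof is the one used in lower bounds for set disjointness~\cite{razborov,bjks}.

\begin{lemma}\label{remove}
Let $\kappa=(2/(\rho^2m))^w$. Given a system of depth $h\ge1$ and weight $\tau$, there are vectors $a'(x,A),b'(x,A)$ in the unit ball of $\R^d$, with kernel $K'$, and vectors $\hat\alpha(x,\omega),\hat\beta(x,\omega)$, where $x\in S$ and $A,\omega\in\cP^{h-1}$, such that:
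\begin{enumerate}
\item[(a)] On each nonempty set $S_i=\{x\in S:x_1=i\}$, with the first digit deleted, $a'$ and $b'$ form a system of depth $h-1$.
\item[(b)] $\E_{x,\omega}\left(\|\hat\alpha(x,\omega)\|^2+\|\hat\beta(x,\omega)\|^2\right)\le2\kappa\tau$.
\item[(c)] Whenever $x_1\ne y_1$, for all $\omega,\omega'$,
\[
\sgn(y_1-x_1)\,\ip{\hat\alpha(x,\omega)}{\hat\beta(y,\omega')}\ \ge\ \max\left\{|K'(x,\omega;y,\omega')|,\ \gamma/2\right\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be the balanced factorization of the kernel $K$ of the system. Write an element of $\cP^h$ as $(P,\omega)$, where $P\in\cP$ and $\omega\in\cP^{h-1}$.

\paragraph{Choosing the supports.}
Choose $I=(i_1,\dots,i_w)\in[m]^w$ uniformly, and call the cells $(1,i_1),\dots,(w,i_w)$ the \emph{pivots}. Form sets of cells $U$ and $U'$ as follows: each pivot belongs to both, and every other cell belongs to exactly one, chosen by an independent fair coin. Let $P$ and $P'$ be independent uniformly random patterns with supports exactly $U$ and $U'$. Define
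\[
\hat\alpha(x,\omega)=\rho^{-w}\,\E_P\big[P[I]\,\alpha(x,P,\omega)\big],
\qquad
\hat\beta(x,\omega)=\rho^{-w}\,\E_{P'}\big[P'[I]\,\beta(x,P',\omega)\big].
\]
Each pair $(U,I)$ in which $U$ contains the pivots of $I$ has probability $m^{-w}2^{-(mw-w)}=(2/m)^w2^{-mw}$. For fixed $U$, the functions $P\mapsto P[I]$, over all such $I$, are orthonormal. By Bessel's inequality,
\[
\E_{I,U}\|\hat\alpha(x,\omega)\|^2
\le\kappa\sum_U2^{-mw}\,\E_{P:\operatorname{supp}P=U}\|\alpha(x,P,\omega)\|^2
=\kappa\,\E_{P\sim\lambda}\|\alpha(x,P,\omega)\|^2 .
\]
The same holds for $\hat\beta$. Averaging over $x$ and $\omega$, we can fix $I,U,U'$ for which (b) holds.

\paragraph{The new vectors.}
Let $A_1$ and $B_1$ be independent thinnings of $P$ and $P'$, conditioned on keeping all pivots. Define
\[
a'(x,A)=\E\,a(x,A_1,A),\qquad b'(y,B)=\E\,b(y,B_1,B),
\]
where the expectations include the choice of $P$ and $P'$. If $x_1=y_1$, matching does not depend on the first patterns. The defining conditions of a system are preserved by averaging, so (a) holds.

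\paragraph{Scores between clusters.}
Let $x_1\ne y_1$ and $\sigma=\sgn(y_1-x_1)$. We have
\[
\ip{\hat\alpha(x,\omega)}{\hat\beta(y,\omega')}=\rho^{-2w}\,\E\big[P[I]\,P'[I]\,K(x,P,\omega;y,P',\omega')\big].
\]
Expand $K$ as an expectation over thinnings, and condition on the set of kept entries. If a pivot of $P$ or $P'$ is not kept, its sign affects only the factor $P[I]P'[I]$, so the contribution is zero. All $2w$ pivot entries are kept with probability $\rho^{2w}$. Hence
\[
\ip{\hat\alpha(x,\omega)}{\hat\beta(y,\omega')}=\E\big[A_1[I]\,B_1[I]\,Z\big],
\qquad Z=\ip{a(x,A_1,A)}{b(y,B_1,B)},
\]
where $A$ and $B$ are thinnings of $\omega$ and $\omega'$.

The supports of $A_1$ and $B_1$ meet exactly in the pivots. So $A_1[I']B_1[I']=0$ for all $I'\ne I$, and the pair matches if and only if $A_1[I]B_1[I]=\sigma$. In that case $Z\ge\gamma$, and otherwise $Z\le0$. Therefore $\sigma A_1[I]B_1[I]Z=|Z|$ always, and
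\[
\sigma\,\ip{\hat\alpha(x,\omega)}{\hat\beta(y,\omega')}=\E|Z| .
\]
This is at least $|\E Z|=|K'(x,\omega;y,\omega')|$. It is also at least $\gamma/2$, because the pair matches with probability $\frac12$.
\end{proof}

\section{Lower Bounds on Dimension and Margin}

We first prove the threshold at $t^2$ (Theorem~\ref{lb:threshold}). We then bound the margin in unrestricted dimension (Theorem~\ref{lb:margin}), and finally combine the two arguments (Theorem~\ref{lb:square}).

\subsection{The Threshold at Quadratic Dimension}

\begin{theorem}\label{lb:threshold}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $t$ with $(\log n)^{10/\eps}\le t\le n^c$. There is a DAG with at most $n$ vertices and pathwidth at most $t$ for which every reachability embedding of dimension $d\le t^{2-\eps}$ has margin at most $n^{-c}$.
\end{theorem}

When there are more clusters than dimensions, the clusters cannot use independent subspaces. Small scores between the clusters then force small scores inside one of them. This costs a factor of about $\sqrt d$, while Lemma~\ref{remove} gains a factor of about $t$.

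\begin{lemma}\label{decay}
If $N\ge2d$, then every reachability embedding of $G(m,w,N,H)$ of dimension $d$ has margin
\[
\gamma\le\left(\sqrt{2d}\,(2/m)^w\right)^H .
\]
\end{lemma}
\begin{proof}
Take $\rho=1$, so that $\kappa=(2/m)^w$. By~\eqref{eq:weight}, it suffices to turn a system on $S=[N]^h$ of weight $\tau$ into a system on $[N]^{h-1}$ of weight at most $\sqrt{2d}\,\kappa\tau$.

Apply Lemma~\ref{remove}. Let $\tau_i=\|K'[S_i]\|_*\ge\gamma$ be the weight of the $i$-th resulting system, and let $\tau'=\min_i\tau_i$. Split $K'[S]$ into $N\times N$ blocks according to $x_1$ and $y_1$. The $i$-th diagonal block is $K'[S_i]/N$. Multiply the $i$-th block row by $\tau'/\tau_i\le1$ for every $i$, and call the result $M$.

The matrix $M$ has rank at most $d$, and each diagonal block has trace norm $\tau'/N$. Thus $\|M\|_*\ge\tau'$, and the diagonal blocks contribute at most $\tau'^2/N$ to $\|M\|_F^2$. By parts (c) and (b) of Lemma~\ref{remove}, the other blocks contribute at most $\E\|\hat\alpha\|^2\cdot\E\|\hat\beta\|^2\le(\kappa\tau)^2$. Now~\eqref{eq:norms} gives
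\[
\tau'^2\le d\,\|M\|_F^2\le d\left(\frac{\tau'^2}N+\kappa^2\tau^2\right)\le\frac{\tau'^2}2+d\kappa^2\tau^2 .
\]
Hence $\tau'\le\sqrt{2d}\,\kappa\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lb:threshold}]
Set
\[
m=\lceil2^{10/\eps}\rceil,\qquad c=\frac{\eps}{160m},\qquad N=2t^2,\qquad H=\left\lfloor\frac{\log n}{8m\log t}\right\rfloor .
\]
Then $1\le H\le\log n\le t^{\eps/10}$. Let $w$ be the largest integer with $9Hm^w\le t$. For large $n$ we have $m^w>t/(9Hm)\ge t^{1-\eps/5}$, and in particular $w\ge1$.

The graph $G(m,w,N,H)$ has pathwidth at most $t$. Since $2^w\le t$, we have $3^{mw}N\le t^{4m}$, so the graph has at most $11t^{4mH}\le11\sqrt n\le n$ vertices. Since $2/m\le m^{-(1-\eps/10)}$,
\[
\sqrt{2d}\,(2/m)^w\le\sqrt2\,t^{1-\eps/2}\,t^{-(1-\eps/5)(1-\eps/10)}\le\sqrt2\,t^{-\eps/5}\le t^{-\eps/10}.
\]
Finally $H\ge\log n/(16m\log t)$, so Lemma~\ref{decay} gives $\gamma\le t^{-\eps H/10}\le n^{-c}$.
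\end{proof}

\subsection{The Margin in Unrestricted Dimension}

A single level of the construction shows that the margin in Theorem~\ref{ub:high} is essentially optimal.

\begin{theorem}\label{lb:margin}
Fix $Q\ge1$ and $\eps\in(0,1)$. There is $c>0$ such that, for all large $n$ and $9\le t\le n^c$, some DAG with at most $n$ vertices and pathwidth at most $t$ has margin $O(1/(t^{1-\eps}\log n))$ in every reachability embedding. If $t\le(\log n)^Q$, the bound improves to $O(1/(t\log n))$. The implied constants depend only on $Q$ and $\eps$.
\end{theorem}
\begin{proof}
Take $H=1$, $\rho=1$ and $N=2^k$, where $k=\lfloor\frac14\log n\rfloor$. Lemma~\ref{remove} gives vectors $\hat\alpha(x),\hat\beta(x)$ for $x\in[N]$. Apply Lemma~\ref{hilbert} to them with $E=\kappa$. By part (c) of Lemma~\ref{remove},
\[
\gamma/2\le\pi(2/m)^w/k .
\]

If $t\le(\log n)^Q$, take $w=\lceil2Q\rceil$ and $m=\lfloor(t/9)^{1/w}\rfloor$. Then $1\le m\le\sqrt{\log n}$ and $(2/m)^w\le9\cdot4^w/t$.

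Otherwise take $m=\lceil2^{1/\eps}\rceil$ and $w=\lfloor\log_m(t/9)\rfloor\ge1$. Then $(2/m)^w\le(9m/t)^{1-\eps}$ and $3^{mw}\le t^{2m}$. We use this value of $m$ to set $c=1/(4m)$.

In both cases $9m^w\le t$ and $3^{mw}\le\sqrt n$, so Lemma~\ref{graph} gives the required pathwidth and size.
\end{proof}

\subsection{The Dimension for an Inverse-Polynomial Margin}\label{sec:square}

\begin{theorem}\label{lb:square}
For every $\eps\in(0,1)$ and $Q\ge1$ there are $c,t_0>0$ such that the following holds for all large $n$ and $t_0\le t\le n^c$. There is a DAG with at most $n$ vertices and pathwidth at most $t$ for which every reachability embedding with margin at least $(t\log n)^{-Q}$ has dimension at least $(t\log n)^{2-\eps}$.
\end{theorem}

We would like each level in Lemma~\ref{decay} to gain the additional factor of $\log n$ supplied by Hilbert's inequality. That inequality bounds only the \emph{mean} of the scores between clusters, whereas the rank argument needs their second moment. Two lemmas, proved in Appendix~\ref{app:lemmas}, close this gap. The first shows that thinning controls the variation over patterns.

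\begin{lemma}\label{smooth}
Let $K$ be the kernel of a family of vectors in the unit ball, with thinning parameter $\rho$. For all $x,y$ and every integer $D\ge1$,
\[
\|K_{xy}\|_2\le e^{2D}\left(\|K_{xy}\|_1+2\rho^{D/2}\right).
\]
\end{lemma}

The second controls the variation over $x$ and $y$ by passing to a subset.

\begin{lemma}\label{select}
There is an absolute constant $C\ge1$ with the following property. Let $S\subseteq[N]^h$ be nonempty, and let $K$ be a kernel on $(S\times\Omega)^2$ given by inner products of vectors in the unit ball of $\R^d$. Let $\delta>0$, $\theta\in(0,1]$ and $q=\lceil\log d\rceil+7$, and let $k\ge Cq(1+\delta\sqrt d/\theta)$ be an integer. Suppose that there are vectors $f_x,g_x$ of norm at most $1$ such that, whenever $x_1\ne y_1$,
\[
\Delta(x,y):=\sgn(y_1-x_1)\ip{f_x}{g_y}\ge0
\qquad\text{and}\qquad
\|K_{xy}\|_2\le\delta\left(\Delta(x,y)+1/k\right).
\]
Then there is $R\subseteq S$ with $|R|\ge2^{-Ckq\log(2/\theta)}|S|$ such that either $x_1$ is constant on $R$, or $\|K[R]\|_*\le\theta$.
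\end{lemma}

\begin{proof}[Proof of Theorem~\ref{lb:square}]
Write $\ell=\log n$. There are two cases.

\paragraph{Case 1: $t\ge\ell^{20/\eps}$.}
Apply Theorem~\ref{lb:threshold} with $\eps/2$. Let $c_1$ be its constant, and set $c=c_1/(3Q)$. The margin is at least $(t\ell)^{-Q}\ge t^{-2Q}>n^{-c_1}$. Hence the dimension exceeds $t^{2-\eps/2}\ge(t\ell)^{2-\eps}$.

\paragraph{Case 2: $t<\ell^{20/\eps}$.}
Define the constants
\[
\eta=\eps/8,\qquad w=\lceil40/\eps\rceil,\qquad H=\lfloor Q(1+20/\eps)/\eta\rfloor+1,\qquad t_0=9H .
\]
The margin then satisfies $\gamma>\ell^{-\eta H}$. Below, implied constants depend only on $\eps$ and $Q$. Set
\[
m=\lfloor(t/(9H))^{1/w}\rfloor,\qquad N=\lfloor n^{1/(2H)}\rfloor,\qquad\rho=\ell^{-\eta/(2w)},\qquad k=\lceil\ell^{1-\eta}\rceil .
\]
As $1\le m\le\sqrt\ell$, the graph $G(m,w,N,H)$ has at most $n$ vertices. Its pathwidth is at most $t$. Also $1/t\le\kappa=O(\ell^\eta/t)$. Fix a constant integer $D$ with $\rho^{D/2}\le\ell^{-(20/\eps+\eta H+1)}$.

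Suppose that the graph has an embedding with margin $\gamma$ and dimension $d\le(t\ell)^{2-\eps}$. Then
\begin{equation}\label{eq:small}
\kappa\sqrt d=O(\ell^{1-3\eta})\qquad\text{and}\qquad\log d=O(\log\ell).
\end{equation}
Call $|S|/N^h$ the density of a set $S\subseteq[N]^h$. We claim that for $j=0,\dots,H$ there is a system of depth $H-j$ with density at least $2^{-j\ell^{1-\eta/2}}$ and weight at most $\tau_j=\ell^{-\eta j}$. For $j=H$ this contradicts~\eqref{eq:weight}. The claim holds for $j=0$, so suppose that it holds for some $j<H$, with set $S$.

\paragraph{Bounding the scores between clusters.}
Apply Lemma~\ref{remove}. By Markov's inequality, the set $S'$ of all $x\in S$ with $\E_\omega(\|\hat\alpha(x,\omega)\|^2+\|\hat\beta(x,\omega)\|^2)\le4\kappa\tau_j$ contains at least half of $S$. For $x\in S'$, the vectors
\[
f_x=\E_\omega\hat\alpha(x,\omega)/\sqrt{4\kappa\tau_j},\qquad g_x=\E_\omega\hat\beta(x,\omega)/\sqrt{4\kappa\tau_j}
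\]
have norm at most $1$. Define $\Delta$ from them as in Lemma~\ref{select}. For $x_1\ne y_1$, averaging Lemma~\ref{remove}(c) over $\omega,\omega'$ gives $\|K'_{xy}\|_1\le4\kappa\tau_j\Delta(x,y)$, and in particular $\Delta(x,y)\ge0$. Our choice of $D$ ensures $\rho^{D/2}\le\kappa\tau_j/k$. Lemma~\ref{smooth} therefore gives
\[
\|K'_{xy}\|_2\le\delta\left(\Delta(x,y)+1/k\right),\qquad\text{where }\delta=4e^{2D}\kappa\tau_j .
\]

\paragraph{Passing to one cluster.}
Put $\theta=\tau_{j+1}/2$. By~\eqref{eq:small}, $q(1+\delta\sqrt d/\theta)=O(\ell^{1-2\eta}\log\ell)=o(k)$, so Lemma~\ref{select} applies to $K'$ on $S'$. It gives a set $R$ with
\[
|R|\ge2^{-O(\ell^{1-\eta}\log^2\ell)}|S|\ge2\cdot2^{-\ell^{1-\eta/2}}|S| .
\]
Since $\log N=\Theta(\ell)$, the density of $R$ exceeds $1/N$. Thus $x_1$ is not constant on $R$, and $\|K'[R]\|_*\le\theta$.

Take the balanced factorization $\alpha',\beta'$ of $K'$ on $R$. At least half of the $x\in R$ satisfy $\E_\omega(\|\alpha'(x,\omega)\|^2+\|\beta'(x,\omega)\|^2)\le4\theta$. Among these, keep the ones with the most frequent first digit. By Lemma~\ref{remove}(a), they carry a system of depth $H-j-1$. Its density is at least half that of $R$, and by~\eqref{eq:fact} its weight is at most $2\theta=\tau_{j+1}$. This proves the claim.
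\end{proof}

The margin bounds apply directly to fixed-point embeddings.

\begin{corollary}\label{integers}
Consider vectors in dimension $d$ with integer coordinates in $[-M,M]$, such that $\ip{a_u}{b_v}>0$ if and only if $u\rightsquigarrow v$.
\begin{enumerate}
\item For the DAG of Theorem~\ref{lb:threshold} with $t\le n^{c/4}$, if $d\le t^{2-\eps}$ then $M\ge n^{c/4}$.
\item For the DAG of Theorem~\ref{lb:square} with $Q=2Q_0+2$, if $M\le(t\log n)^{Q_0}$ then $d\ge(t\log n)^{2-\eps}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Positive scores are at least $1$, so scaling gives margin $1/(dM^2)$. In the first part, $dM^2\ge n^c$ and $d\le n^{c/2}$. In the second, either $d>(t\log n)^2$ or the margin is at least $(t\log n)^{-Q}$.
\end{proof}

\appendix

\section{Other Related Works}\label{app:related}

\paragraph{Margin and Discrepancy.}
In unrestricted dimension, the margin of a sign matrix equals its discrepancy up to a constant factor~\cite{ls}. The discrepancy of the greater-than matrix is $\Theta(1/\log n)$~\cite{sy}, which settles Theorem~\ref{lb:margin} for constant $t$. Our proof of that theorem takes the exclusive-or of greater-than with a signed intersection problem, in the spirit of the product theorem for discrepancy~\cite{lss}.

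\paragraph{Dimension Reduction.}
Random projection preserves a margin $\gamma$, up to a constant factor, in dimension $O(\gamma^{-2}\log n)$; see~\cite{bes,bangachev}. Quadratic lower bounds are known when the \emph{values} of inner products or distances must be approximated~\cite{alon,ln}. In that setting the approximate rank of greater-than lies between $\Omega(\log^2n)$ and $O(\log^3n)$~\cite{alsv}, a gap like the one in the last row of Table~\ref{table}. Lemma~\ref{decay} uses a block version of the comparison between trace and Frobenius norm in~\cite{alon}. Our setting differs because only the signs are prescribed, and because the margin may be far smaller than the optimal one.

\section{Proofs of the Second-Moment Lemmas}\label{app:lemmas}

\subsection{Thinning}

\begin{proof}[Proof of Lemma~\ref{smooth}]
First consider a single entry, with law $\lambda_0$. After thinning it has law $\nu_0=\rho\lambda_0+(1-\rho)\delta_0$, where $\delta_0$ is the point mass at $0$. Define $T:L_2(\nu_0)\to L_2(\lambda_0)$ by $T\phi(z)=\rho\phi(z)+(1-\rho)\phi(0)$. This operator preserves constants and means, and
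\[
\operatorname{Var}_{\lambda_0}(T\phi)=\rho^2\operatorname{Var}_{\lambda_0}(\phi)\le\rho\operatorname{Var}_{\nu_0}(\phi).
\]
So $T$ has norm at most $\sqrt\rho$ on functions of mean zero.

The function $K_{xy}$ is obtained by applying $T$ in every entry to $F(A,B)=\ip{a(x,A)}{b(y,B)}$, and $|F|\le1$. Split each one-entry function space into constants and functions of mean zero. Taking tensor products gives orthogonal decompositions of $F$ and $K_{xy}$, indexed by sets $J$ of entries. The $J$-component of $F$ is mapped to the $J$-component of $K_{xy}$, and its norm is multiplied by at most $\rho^{|J|/2}$. Hence $K_{xy}=g+r$, where $\|r\|_2\le\rho^{D/2}$ and $g$ is a sum of functions of at most $D$ entries each.

An entry with law $\lambda_0$ is the average of two independent uniform signs. Thus $g$ is a polynomial of degree at most $2D$ in uniform signs. Every polynomial $f$ of degree at most $s$ in uniform signs satisfies $\|f\|_2\le e^s\|f\|_1$~\cite[Theorem 9.22]{odonnell}. Therefore
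\[
\|K_{xy}\|_2\le e^{2D}\|g\|_1+\rho^{D/2}\le e^{2D}\left(\|K_{xy}\|_1+\rho^{D/2}\right)+\rho^{D/2}.\qedhere
\]
\end{proof}

\subsection{Selecting a Subset}

The proof of Lemma~\ref{select} borrows two ideas from work on the log-rank conjecture. Random hyperplanes isolate a rectangle with small entries, as in Rothvoss's proof~\cite{rothvoss} of Lovett's theorem~\cite{lovett}. Such a rectangle then makes one of two submatrices simpler, as in the argument of Nisan and Wigderson~\cite{nw}. Our entries are small but not zero, so we measure progress by a sum of powers of singular values in place of the rank.

\begin{proof}[Proof of Lemma~\ref{select}]
Let $p=1-1/q$, and let $\Phi(M)$ be the sum of the $p$-th powers of the singular values of $M$. For $0<p\le1$ we have $\Phi(M+M')\le\Phi(M)+\Phi(M')$~\cite{mccarthy}. If $M$ has rank at most $d$, then
\begin{equation}\label{eq:phi}
\|M\|_*^p\le\Phi(M)\le d^{1-p}\|M\|_*^p\le2\|M\|_*^p .
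\end{equation}
For $R\subseteq S$, let $\Phi^*(R)$ be the maximum of $\Phi(K[\mu])$ over distributions $\mu$ on $R$. Since $K$ is given by vectors in the unit ball, $\|K[\mu]\|_*\le1$ for all $\mu$. Hence $\Phi^*(S)\le2$.

We start with $R=S$ and shrink $R$ in rounds. If at least $2^{-k-1}|R|$ elements of $R$ share their first digit, we output those elements and stop. Otherwise we perform the following four steps.

\paragraph{Step 1: a rectangle with small mean.}
Group consecutive values of the first digit greedily. This gives $2^k$ disjoint subsets of $R$, each of size in $[2^{-k-1}|R|,\,2^{-k}|R|)$, such that the first digits in each subset are smaller than those in the next. Apply Lemma~\ref{hilbert}, with $E=1$, to the averages of $f_x$ and $g_x$ over these subsets. We obtain two of the subsets, $X$ before $Y$, such that
\[
W(x,y)=\tfrac12\left(\ip{f_x}{g_y}-\ip{f_y}{g_x}\right)=\tfrac12\left(\Delta(x,y)+\Delta(y,x)\right)\in[0,1]
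\]
has mean at most $\pi/k$ on $X\times Y$.

\paragraph{Step 2: a rectangle with small second moment.}
The value $W(x,y)$ is the inner product of $(f_x,g_x)/\sqrt2$ and $(g_y,-f_y)/\sqrt2$. Adding one private coordinate for each side makes these unit vectors without changing $W$. Draw $k$ independent standard Gaussian vectors. Let $X'$ contain the $x\in X$ whose vector has positive inner product with all of them, and let $Y'$ contain the $y\in Y$ whose vector has negative inner product with all of them. Then
\[
\Pr[(x,y)\in X'\times Y']=4^{-k}\varphi(W(x,y)),\qquad\varphi(W)=\left(1-\tfrac2\pi\arcsin W\right)^k .
\]
We have $(1-W)^k\le\varphi(W)\le e^{-2kW/\pi}$. By Jensen's inequality and $k\ge7$, the mean of $\varphi(W)$ on $X\times Y$ is at least $(1-\pi/k)^k\ge c_0:=e^{-2\pi}$. Also $\varphi(W)(kW+1)^2\le\max_{z\ge0}e^{-2z/\pi}(z+1)^2\le3$. Consequently,
\[
\E\left[\frac1{|X||Y|}\sum_{(x,y)\in X'\times Y'}\left(1-\frac{c_0}6\,(kW(x,y)+1)^2\right)\right]\ge\frac{c_0}2\,4^{-k}.
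\]
Fix an outcome for which the bracketed quantity is at least its expectation. Then both $|X'|/|X|$ and $|Y'|/|Y|$ are at least $c_04^{-k}/2$, and $(kW+1)^2$ has mean at most $6/c_0$ on $X'\times Y'$. By hypothesis, $\|K_{xy}\|_2$ and $\|K_{yx}\|_2$ are at most $2\delta(kW(x,y)+1)/k$. With $C_1=\sqrt{24/c_0}$, we conclude that
\[
\|K[X',Y']\|_F,\ \|K[Y',X']\|_F\le C_1\delta/k .
\]
Put $\xi=C_1\delta\sqrt d/k$. By~\eqref{eq:norms} and~\eqref{eq:phi}, both matrices have $\Phi\le2\xi^p$.

\paragraph{Step 3: one side has smaller potential.}
Let $\mu$ be the equal mixture of the uniform distributions on $X'$ and $Y'$. Up to zero rows and columns,
\[
2K[\mu]=\begin{pmatrix}K[X']&K[X',Y']\\ K[Y',X']&K[Y']\end{pmatrix}.
\]
Subadditivity gives $\Phi(K[X'])+\Phi(K[Y'])\le2^p\Phi^*(R)+4\xi^p$. Thus some $Z\in\{X',Y'\}$ satisfies
\[
\Phi(K[Z])\le2^{-1/q}\Phi^*(R)+2\xi^p .
\]

\paragraph{Step 4: from the uniform distribution to all distributions.}
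Take the balanced factorization $\alpha,\beta$ of $K$ on $Z$, with singular values $s_i>0$. The function $e_i(x)=\frac12\E_\omega(\alpha_i(x,\omega)^2+\beta_i(x,\omega)^2)$ has mean $s_i$ on $Z$. For any distribution $\nu$ on $Z$, the factorization writes $K[\nu]$ as a sum of matrices of rank at most one, the $i$-th of which has norm at most $\E_\nu e_i$. By subadditivity and the concavity of $z\mapsto z^p$,
\[
\Phi(K[\nu])\le\sum_i(\E_\nu e_i)^p\le\E_\nu\psi,
\qquad\text{where }\psi(x)=\sum_i\left((1-p)s_i^p+p\,s_i^{p-1}e_i(x)\right).
\]
The function $\psi$ is nonnegative and has mean $\Phi(K[Z])$ on $Z$. By Markov's inequality, the set $R'=\{x\in Z:\psi(x)\le2^{1/(2q)}\Phi(K[Z])\}$ contains at least a fraction $1-2^{-1/(2q)}\ge1/(4q)$ of $Z$. We replace $R$ by $R'$. Since $k\ge q$, the four steps give
\[
|R'|\ge2^{-O(k)}|R|\qquad\text{and}\qquad\Phi^*(R')\le2^{-1/(2q)}\Phi^*(R)+3\xi^p,
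\]
with an absolute implied constant that does not depend on $C$.

\paragraph{Iteration.}
Run at most $\lceil2q\log(4/\theta)\rceil$ rounds. Whether or not we stop early, the final set has the required size if $C$ is large enough. If we do not stop early, summing the geometric series shows that the final set satisfies
\[
\Phi^*(R)\le\theta/2+12q\,\xi^p .
\]
The hypothesis on $k$ gives $\xi\le C_1\theta/(Cq)$. Since $p\ge\frac12$ and $q^{1-p}\le2$, any $C\ge48^2C_1$ gives $12q\xi^p\le\theta^p/2$. Hence $\Phi^*(R)\le\theta^p$, and~\eqref{eq:phi} yields $\|K[R]\|_*\le\theta$.
\end{proof}

\end{document}
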